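\documentclass[11pt]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{Saving Any Bank at All Is NP-Hard:\\ Approximating Bailouts in Financial Networks with Default Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bailouts in networks where a defaulting bank passes on a fixed share $\beta<1$ of its assets and payments follow the greatest clearing vector. Egressy and Wattenhofer showed that, under the exponential time hypothesis, the number of banks that can be saved on a budget is hard to approximate within $n^{1/(\log\log n)^c}$. We show that it has no finite approximation ratio unless P${}={}$NP: it is NP-hard to tell whether all but $n^{\varepsilon}$ of the $n$ banks can be saved, or none. The total market value on a budget and a bank's gain from rescuing others have no finite ratio either. Welfare loss, which adds default costs to $\lambda\ge1$ times the central bank's costs, behaves differently. With an unlimited budget we approximate it within $6\lambda/(1-\beta)$ in every network. For large $\lambda$, a ratio of $\lambda/\ln^3\lambda$ is NP-hard to achieve.
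\end{abstract}

\section{Introduction}

In a financial crisis, a central bank has to decide quickly where its money should go. This is an algorithmic question, because money given to one bank travels along its debts and may rescue others. Egressy and Wattenhofer \cite{EW21} formulated the question for several objectives and proved NP-hardness for most of them. They left approximation algorithms for future work. In this paper we ask how well their objectives can be approximated.

Default costs are central to the answer. Because of them, a group of banks can be cheap to save together even though each member is expensive to save alone. Figure \ref{fig:intro} gives an example.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth]
\node[circle,draw] (u) at (0,0) {$u$};
\node[circle,draw] (v) at (4,0) {$v$};
\node[circle,draw] (s) at (2,-1.9) {$s$};
\draw[->] (u) to[bend left=15] node[above] {\small $10$} (v);
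\draw[->] (v) to[bend left=15] node[below] {\small $10$} (u);
\draw[->] (u) -- node[below left] {\small $2$} (s);
\draw[->] (v) -- node[below right] {\small $2$} (s);
\node[rectangle,draw] at (-0.8,0) {\footnotesize $1$};
\node[rectangle,draw] at (4.8,0) {\footnotesize $1$};
\end{tikzpicture}
\caption{Arrows are debts, boxes are cash, and a defaulting bank loses half of its assets. Giving $1$ to each of $u$ and $v$ saves both. If $v$ defaults, then $u$ collects less than $5$ from it and needs more than $6$ to survive, and vice versa. So any budget below $2$ saves neither bank.}
\label{fig:intro}
\end{figure}

Our main result, Theorem \ref{thm:budget}, shows that such a group can be hard to find. For every default cost parameter $\beta<1$, it is NP-hard to distinguish networks in which the budget saves almost every bank from networks in which it saves no bank. This remains true if the budget is multiplied by $2^{(\log n)^{1-\varepsilon}}$ in the second case. The strongest bound in \cite{EW21} is thereby improved in two ways: the factor $n^{1/(\log\log n)^c}$ becomes infinite, and the exponential time hypothesis (ETH) is replaced by P${}\ne{}$NP. The same construction shows that a bank cannot efficiently decide whether any bailout would be profitable for it.

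We then turn to welfare loss, which adds the default costs in the network to $\lambda$ times the costs of the central bank. Here we have good news. With an unlimited budget, rounding a single linear program gives a ratio that does not depend on the size or shape of the network. To our knowledge this is the first approximation guarantee for this objective. For fixed $\beta$, we show that its dependence on $\lambda$ is optimal up to a polylogarithmic factor. Table \ref{tab:results} collects the results.

\begin{table}[ht]
\centering
\small
\begin{tabular}{l l l l l}
Objective & Budget & Shown in \cite{EW21} & This paper & \\
\hline\hline
no.\ of banks saved & fixed & no $n^{1/(\log\log n)^c}$ (ETH) & no finite ratio & Thm.\ \ref{thm:budget}\\
total market value & fixed & NP-hard & no finite ratio & Thm.\ \ref{thm:budget}\\
gain in own value & unlimited & NP-hard & no finite ratio & Thm.\ \ref{thm:own}\\
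\hline
welfare loss & unlimited & NP-hard & ratio $6\lambda/(1-\beta)$ & Thm.\ \ref{thm:alg}\\
 & & & no $\lambda/\ln^3\lambda$ (large $\lambda$) & Thm.\ \ref{thm:tight}\\
 & & & no PTAS & Thm.\ \ref{thm:apx}\\
welfare loss & fixed & NP-hard & no $2^{n^c}$ for any $c$ & Thm.\ \ref{thm:welfarebudget}\\
\hline
\end{tabular}
\caption{Polynomial-time approximability for fixed $\beta<1$ and $\lambda\ge1$. Our lower bounds assume P${}\ne{}$NP.}
\label{tab:results}
\end{table}

\section{Literature Review}

The clearing model is due to Eisenberg and Noe \cite{EN01}, and Rogers and Veraart \cite{RV13} added default costs. The welfare loss objective goes back to Bernard, Capponi and Stiglitz \cite{BCS22}. The work closest to ours is \cite{EW21}, whose model and objectives we adopt. We also borrow its vertex and edge banks, and its idea of a ``black hole'' of defaulting banks that destroys money.

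Without default costs, a budget can be allocated by linear programming so as to maximize payments, see Li and Pollak \cite{LP12}. Kanellopoulos, Kyropoulou and Zhou \cite{KKZ22} show that default costs make this NP-hard. For a range of default costs, they also prove that finding the least budget that saves a \emph{given} bank is NP-hard. In their instances some other banks are easy to save. Hoefer, Huth and Wilhelmi \cite{HHW25} prove NP-hardness for optimal donations under default costs. Jackson and Pernoud \cite{JP20} show that the cheapest way to restore full solvency is hard to find when defaults can be self-fulfilling, and they stress the role of cycles.

Approximation has also been studied in other models. Papachristou and Kleinberg \cite{PK21} consider checks of prescribed sizes and no default costs. They approximate linear functions of the payments and prove strong inapproximability for the number of solvent banks. Klages-Mundt and Minca \cite{KM21} give constant-factor hardness for networks of cross-holdings, and an approximation algorithm when failure thresholds are random.

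Several of our tools are standard. Boolean gates have been simulated by credit default swaps \cite{SSB17}, and monotone circuits by threshold processes \cite{Che09}. Widening a gap with many dependent nodes appears in \cite{KKT03}, and substituting a monotone formula into itself is a familiar way to amplify hardness, see for example \cite{ABMP01}. Our algorithm uses the random threshold rounding known from cut problems. The new steps are a feedback loop that makes every bank depend on the output of a circuit, and an inequality that bounds the cost of a rounded bailout by the money exposed to default.

\section{Preliminaries}

A \emph{financial network} consists of a set $N$ of $n$ banks, liabilities $l_{u,v}\ge0$ of $u$ to $v$, and cash $x_v\ge0$. All data are rational. We write $L_v=\sum_w l_{v,w}$. The \emph{default cost parameter} is $\beta\in[0,1)$, and we put $\gamma=1-\beta$. A \emph{bailout} is a vector $y\ge0$ of cash injections, and its \emph{cost} is $B=\sum_v y_v$.

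For sets of banks we write $x(A)=\sum_{v\in A}x_v$, and similarly for other vectors, and $l(A,A')=\sum_{u\in A,v\in A'}l_{u,v}$. We also use $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

\begin{definition}[Clearing]
Given recovery rates $r\in[0,1]^N$, the \emph{assets} of bank $v$ are $a_v=x_v+y_v+\sum_u r_ul_{u,v}$. The bank is \emph{solvent} if $a_v\ge L_v$, and otherwise it \emph{defaults}. Let $f_v(r)=1$ in the first case and $f_v(r)=\beta a_v/L_v$ in the second. The network clears at the greatest fixed point of $f$.
\end{definition}

This fixed point exists and can be computed in polynomial time \cite{RV13}. A defaulting bank has \emph{default cost} $\gamma a_v$. The \emph{market value} of a bank is $V_v=(a_v-L_v)^+$. A bailout \emph{saves} a bank if the bank defaults without the bailout and is solvent with it.

We use two basic facts.
\begin{itemize}
\item \emph{Monotonicity.} The map $f$ is monotone in $r$ and $y$. By Tarski's theorem, every $r$ with $r\le f(r)$ lies below the greatest fixed point. In particular, increasing $y$ lowers no recovery rate.
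\item \emph{Balance.} The assets of a bank are the sum of its default cost, its market value and its payments. Summing over a set $A$, the cash, bailout money and payments that enter $A$ equal the default costs and market values in $A$ plus the payments that leave $A$.
\end{itemize}

In \cite{EW21} the emphasis is on \emph{exact} bailouts, in which each recipient ends up solvent with market value $0$. All our results also hold under this restriction. The good bailouts in our reductions are exact, and our negative cases cover every $y\ge 0$.

Our reductions need control over how much a defaulting bank pays. The following construction provides it.

\begin{definition}[Exposure Network]
\label{def:exposure}
Let $U$ be a set of banks with \emph{exposures} $m_{u,v}\ge0$ for $u\ne v$, \emph{cushions} $c_v\in\mathbb Q$, and \emph{extra debts} $\xi_v\ge0$. Exposures and extra debts are zero unless specified. For $u,v\in U$ put $l_{u,v}=m_{u,v}/\gamma$ and $I_v=\sum_{u\in U}l_{u,v}$. In addition, each $v\in U$ owes $\frac2\gamma(I_v+c_v^-)$ to a \emph{sink} $z\notin U$, and $\xi_v$ to a debt-free bank outside $U\cup\{z\}$. Its cash is $x_v=L_v+c_v-I_v$. No bank outside $U$ owes anything to $U$.
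\end{definition}

\begin{lemma}
\label{lem:exposure}
In an exposure network all cash holdings in $U$ are nonnegative, and the following hold for every bailout $y$.
\begin{enumerate}
\item[(a)] If $u\in U$ defaults, then $\gamma\le1-r_u\le\frac32\gamma$, and its default cost lies between $\gamma L_u/2$ and $\gamma L_u$.
\item[(b)] If $v\in U$ is solvent, then $\sum_{u\in U\text{ in default}}m_{u,v}\le c_v+y_v$.
\item[(c)] If $S\subseteq U$ satisfies $\frac32\sum_{u\in U\setminus S}m_{u,v}\le c_v+y_v$ for all $v\in S$, then all banks in $S$ are solvent.
\end{enumerate}
\end{lemma}

\begin{proof}
The debt to the sink gives $I_v+c_v^-\le\gamma L_v/2$, so $x_v\ge(1-\gamma/2)L_v\ge L_v/2$. Hence $f_v(r)\ge r_*:=\beta(1-\gamma/2)$ for every $r$, and $1-r_*\le\frac32\gamma$. A defaulting bank has $a_u<L_u$ and so $r_u\le\beta$. This proves (a). By the choice of $x_v$,
\begin{equation}
\label{eq:cushion}
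a_v-L_v=c_v+y_v-\sum_{u\in U}(1-r_u)\,\frac{m_{u,v}}{\gamma},
\end{equation}
and (b) follows from (a). For (c), let $r$ be $1$ on $S$, $r_*$ on $U\setminus S$, and $0$ elsewhere. By \eqref{eq:cushion} we have $f_v(r)=1$ on $S$. Thus $r\le f(r)$, and monotonicity applies.
\end{proof}

Finally, a \emph{monotone circuit} $F$ consists of inputs and of AND and OR gates, each with two distinct predecessors. One of its $|F|$ nodes is the output. Let $\opt(F)\ge1$ be the least number of inputs that must be true for the output to be true.

\begin{theorem}[Dinur and Safra \cite{DS04}]
\label{thm:ds}
For every fixed $\eta>0$, given a monotone circuit $F$ and an integer $k\ge1$, it is NP-hard to distinguish $\opt(F)\le k$ from $\opt(F)>2^{(\log|F|)^{1-\eta}}k$.
\end{theorem}

\section{Maximizing Market Value}

We first build a network in which no bank can be saved until a circuit is satisfied. Let $F$ be a monotone circuit with $t$ inputs and output $o$, let $M=2t$, and let $P\ge1$ be an integer. The \emph{circuit network} is the following exposure network.
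\begin{itemize}
\item The set $U$ has a bank for each node of $F$, a \emph{hub} $h$, and $P$ \emph{passive banks}.
\item The cushion is $-1$ for inputs, $0$ for AND gates and the hub, $\frac32M$ for OR gates, and $M$ for passive banks.
\item We set $m_{u,v}=M$ for each wire from $u$ to $v$, and $m_{o,h}=M$.
\item We set $m_{h,v}=2M$ for every $v\in U\setminus\{h\}$. This is the feedback loop.
\item The hub may have an arbitrary extra debt $\xi$.
\item Let $\Lambda$ be the total debt of $U$ to the sink $z$, and let $H=2(\Lambda+t)/\gamma$. The sink owes $2H$ to one more bank $z'$, which owes $H$ to $z$. Neither has cash.
\end{itemize}

\begin{lemma}
\label{lem:circuit}
In the circuit network, every bailout of cost $B<\opt(F)$ leaves all banks of $U\cup\{z,z'\}$ in default. There is a bailout of cost $\opt(F)$ that saves the hub and all passive banks, and gives each passive bank market value $M$.
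\end{lemma}

\begin{proof}
Let $B<\opt(F)$, so that $B<t=M/2$. Call an input true if it receives at least $1$. At most $B$ inputs are true, so the output is false.

We claim that every false node defaults, and we argue by induction along the circuit using Lemma \ref{lem:exposure}(b). A false input has $c_v+y_v<0$. A false AND gate has a defaulting predecessor, and $M>B$. A false OR gate has two defaulting predecessors, and $2M>\frac32M+B$. This proves the claim.

In particular $o$ defaults. Since $M>B$, the hub defaults too. Every other $v\in U$ has $c_v+y_v<2M=m_{h,v}$, so all of $U$ defaults. The sink has assets at most $H+\Lambda+y_z<2H$, so it defaults and pays at most $\beta H+\Lambda+y_z$. Therefore $a_{z'}\le\beta H+\Lambda+t<H$, and $z'$ defaults as well.

For the second statement, take a satisfying assignment with $\opt(F)$ true inputs and give $1$ to each of them. Let $S$ consist of the true nodes, the hub and the passive banks. The only banks in $S$ with a debtor outside $S$ are OR gates. Each has at most one such debtor, and its cushion is $\frac32M$. By Lemma \ref{lem:exposure}(c), all of $S$ is solvent. By the first statement, all of $S$ defaults when $B=0$. The market values follow from \eqref{eq:cushion}.
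\end{proof}

Now suppose that a bank $0$ inside the network pays for the bailout and wants to maximize its own market value, net of the cost. The \emph{return} of a bailout is the increase in the payments that bank $0$ receives. The \emph{gain} is the return minus the cost.

\begin{theorem}
\label{thm:own}
Fix $\beta\in[0,1)$ and $\rho>1$. Given a financial network with a debt-free bank $0$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(i)] Some nonzero bailout that bank $0$ can pay from its cash returns at least $\rho$ times its cost.
\item[(ii)] Every nonzero bailout returns less than its cost.
\end{enumerate}
Hence the maximum gain has no finite approximation ratio unless P${}={}$NP.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:ds} it is NP-hard to distinguish $\opt(F)\le k$ from $\opt(F)>\rho k/\gamma$. Take the circuit network with $P=1$. Let the hub owe the extra debt $\xi=\rho k/\gamma$ to bank $0$, which has cash $k$.

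If $\opt(F)\le k$, then a bailout of cost at most $k$ raises the recovery rate of the hub from at most $\beta$ to $1$. Its return is at least $\gamma\xi=\rho k$.

Suppose that $\opt(F)>\xi$. No return exceeds $\xi$, so a bailout of cost $B\ge\opt(F)$ returns less than $B$. If $0<B<\opt(F)$, then all banks in $A=U\cup\{z,z'\}$ default, with or without the bailout. By balance, bank $0$ receives $x(A)+B-\gamma\,a(A)$. By monotonicity, the bailout raises each $a_v$ by at least $y_v$. So the return is at most $B-\gamma B<B$.
\end{proof}

\section{Bailouts on a Budget}

We come to our main result. The central bank is now outside the network and may spend at most a given budget.

\begin{theorem}
\label{thm:budget}
Fix $\beta\in[0,1)$ and $\varepsilon\in(0,1)$. Given a financial network with $n$ banks and a budget $k$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item[(i)] Some bailout of cost at most $k$ saves at least $n-n^\varepsilon$ banks, and its total market value exceeds its cost.
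\item[(ii)] Under every bailout of cost at most $2^{(\log n)^{1-\varepsilon}}k$, all $n$ banks default, so the total market value is $0$.
\end{enumerate}
This holds even if all amounts are bounded by a polynomial in $n$. Hence, unless P${}={}$NP, neither the number of banks saved nor the total market value has a finite approximation ratio on a budget.
\end{theorem}

\begin{proof}
Take an instance $(F,k)$ of Theorem \ref{thm:ds} with $\eta=\varepsilon/2$. Let $n=(|F|+4)^{\lceil1/\varepsilon\rceil}$, and build the circuit network with no extra debt and $P=n-|F|-3$. It has $n$ banks, and all amounts are polynomially bounded.

If $\opt(F)\le k$, then Lemma \ref{lem:circuit} gives a bailout that saves at least $P\ge n-n^\varepsilon$ banks. The total market value is at least $PM>t\ge\opt(F)$. So (i) holds.

Otherwise $\opt(F)>2^{(\log|F|)^{1-\varepsilon/2}}k$. Since $\log n=O(\log|F|)$, this exceeds $2^{(\log n)^{1-\varepsilon}}k$ for all large $F$. Lemma \ref{lem:circuit} then gives (ii).

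An algorithm with any finite ratio must leave some bank solvent in case (i), and it cannot do so in case (ii). We can check which has happened by clearing the network.
\end{proof}

The least budget that saves any bank in this network is exactly $\opt(F)$. The factor in (ii) is therefore simply inherited from Theorem \ref{thm:ds}.

The assumption $\beta<1$ cannot be dropped. If $\beta=1$, then the condition $r\le f(r)$ reads $r_vL_v\le a_v$ for all $v$, which is linear in $(r,y)$. The cheapest bailout that saves a given bank is then found by linear programming. Trying each bank in turn saves one whenever this is possible, which gives ratio $n$.

\section{Minimizing Welfare Loss}

As in \cite{EW21}, we now let the central bank be a senior creditor. It does not belong to $N$ and never defaults, so anything it owes is counted in the cash of its creditors.

\begin{definition}[Senior Debt]
Each bank $v$ owes $s_v\ge0$ to the central bank, in addition to its debts $L_v$ to other banks. It is solvent if $a_v\ge L_v+s_v$, and then $V_v=a_v-L_v-s_v$. If it defaults, it pays $\min\{\beta a_v,s_v\}$ to the central bank and divides the rest of $\beta a_v$ proportionally among its other creditors.
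\end{definition}

We again clear at the greatest fixed point. Monotonicity and balance continue to hold, for the same reasons.

\begin{definition}[Welfare Loss]
Let $y$ be a bailout of cost $B$, and let $N^-$ be the set of banks that default under $y$. For a weight $\lambda\ge0$, the \emph{welfare loss} is
\[
WL(y)=K+\lambda(\delta+B),\qquad\text{where}\quad K=\gamma\sum_{v\in N^-}a_v,\quad \delta=\sum_{v\in N^-}(s_v-\beta a_v)^+.
\]
We write $\OPT$ for its infimum over all bailouts.
\end{definition}

In the circuit network, a gate is expensive to save directly because its default destroys a lot of money. The earlier objectives ignore this loss, but welfare loss charges for it, even at gates that an optimal bailout leaves in default. The next theorem shows that this limits the hardness of every network.

\begin{theorem}
\label{thm:alg}
There is a polynomial-time algorithm that, given a financial network with senior debts, $\beta\in[0,1)$ and $\lambda\ge0$, finds a bailout $y$ with
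\[
WL(y)\le\frac{2(1+\lambda+\lambda\beta)}{1-\beta}\cdot\OPT.
\]
For $\lambda\ge1$ the ratio is at most $6\lambda/(1-\beta)$.
\end{theorem}

\begin{proof}
We use the following linear program. Think of $w_v$ as indicating that $v$ is solvent, of $g_{u,v}$ as indicating that both $u$ and $v$ are solvent, and of $b_v$ as the money that $v$ needs beyond its cash and the payments of solvent banks.
\begin{align}
\text{minimize}\quad&(1+\lambda)\Big(\sum_v(1-w_v)x_v+\sum_{u,v}(w_u-g_{u,v})\,l_{u,v}\Big)+\lambda\sum_v\big((1-w_v)s_v+b_v\big)\notag\\
\text{subject to}\quad&w_v(L_v+s_v-x_v)\le b_v+\sum_ug_{u,v}\,l_{u,v}\qquad\text{for all }v,\label{eq:lp}\\
&0\le g_{u,v}\le w_u,\quad g_{u,v}\le w_v,\quad w_v\le1,\quad b_v\ge0\qquad\text{for all }u,v.\notag
\end{align}
Let $\LP$ be its optimal value, and let $R=(1+\lambda+\lambda\beta)/\gamma\ge1$.

\medskip\noindent\emph{Step 1: $\LP\le R\cdot\OPT$.}
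Take any bailout $y$, with solvent set $S$ and defaulting set $D$. Let $w$ be the indicator vector of $S$, and let $g_{u,v}=w_uw_v$. For $v\in S$ let $b_v$ be $y_v$ plus the payments that $v$ receives from $D$. For $v\in D$ let $b_v=0$. This solution is feasible.

The first bracket of the objective equals $x(D)+l(S,D)\le a(D)=K/\gamma$. The sum multiplied by $\lambda$ equals $s(D)+b(S)$. It is at most $\delta+B$ plus the payments from $D$ to the central bank and to $S$, and these payments total at most $\beta\,a(D)=\beta K/\gamma$. Hence
\[
\LP\le R\,K+\lambda(\delta+B)\le R\cdot WL(y).
\]

\medskip\noindent\emph{Step 2: from a set of banks to a bailout.}
For any $S\subseteq N$ and $D=N\setminus S$, define
\[
y^S_v=\Big(L_v+s_v-x_v-\sum_{u\in S}l_{u,v}\Big)^+\ \text{ for }v\in S,\qquad y^S_v=0\ \text{ for }v\in D.
\]
By monotonicity, applied to the indicator vector of $S$, all of $S$ is solvent under $y^S$. So all defaults occur in $D$, and $\delta\le s(D)$. The money that enters $D$ is $X_S:=x(D)+l(S,D)$, so $K\le X_S$ by balance. Therefore
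\begin{equation}
\label{eq:phi}
WL(y^S)\le\Phi(S):=X_S+\lambda\big(s(D)+y^S(N)\big).
\end{equation}

\medskip\noindent\emph{Step 3: threshold sets are cheap.}
Let $(w,g,b)$ be an optimal solution. For $\theta\in(0,1]$ let $S=\{v:w_v\ge\theta\}$ and $D=N\setminus S$. We claim that
\begin{equation}
\label{eq:key}
y^S(N)\le X_S+b(N)/\theta.
\end{equation}
Let $Z=\sum_{u\in D,\,v\in S}w_ul_{u,v}$. For $v\in S$, we use $g_{u,v}\le w_v$ for $u\in S$ and $g_{u,v}\le w_u$ for $u\in D$ in \eqref{eq:lp}. This gives
\[
w_v\Big(L_v+s_v-x_v-\sum_{u\in S}l_{u,v}\Big)\le b_v+\sum_{u\in D}w_ul_{u,v}.
\]
The right-hand side is nonnegative and $w_v\ge\theta$, so it bounds $\theta y^S_v$. Summing over $S$ yields
\begin{equation}
\label{eq:upper}
\theta\,y^S(N)\le b(S)+Z.
\end{equation}
To bound $Z$, we sum \eqref{eq:lp} over $v\in D$, with the same bounds on $g_{u,v}$, and drop the terms $w_vs_v\ge 0$:
\[
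\sum_{v\in D}w_vL_v\le b(D)+\sum_{v\in D}w_vx_v+\sum_{u\in S,\,v\in D}w_vl_{u,v}+\sum_{u,v\in D}w_ul_{u,v}.
\]
The left-hand side equals $Z+\sum_{u,v\in D}w_ul_{u,v}$, so the debts inside $D$ cancel. As $w_v<\theta$ on $D$, we obtain $Z\le b(D)+\theta X_S$. Together with \eqref{eq:upper}, this proves \eqref{eq:key}.

\medskip\noindent\emph{Step 4: choosing the threshold.}
Draw $\theta$ uniformly from $[\frac12,1]$. By \eqref{eq:phi} and \eqref{eq:key},
\[
\Phi(S)\le(1+\lambda)\big(x(D)+l(S,D)\big)+\lambda\big(s(D)+2b(N)\big).
\]
A bank $v$ lies in $D$ with probability at most $2(1-w_v)$. The event that $u\in S$ and $v\in D$ has probability at most $2(w_u-w_v)^+\le2(w_u-g_{u,v})$. Hence $\mathbb E[\Phi(S)]\le2\LP\le2R\cdot\OPT$.

There are at most $n+1$ threshold sets. The algorithm computes $\Phi$ for each of them and returns $y^S$ for the best one.
\end{proof}

To make the output exact, lower each $y_v$ by $\min\{y_v,V_v\}$. The clearing vector remains a fixed point, so by monotonicity it remains the greatest one, and the welfare loss does not increase.

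The ratio grows linearly with $\lambda$. Up to a polylogarithmic factor, this is unavoidable.

\begin{theorem}
\label{thm:tight}
For every fixed $\beta\in[0,1)$ there is a $\lambda_0$ such that, for every fixed $\lambda\ge\lambda_0$, approximating the minimum welfare loss within $\lambda/\ln^3\lambda$ is NP-hard. This holds even for acyclic networks without senior debts.
\end{theorem}

\begin{proof}[Proof sketch]
Take a graph of maximum degree $d$ whose smallest vertex cover contains a fraction $\tau$ of the vertices. We nest its \textsc{Vertex Cover} circuit $T$ times and scale down the amounts at each level. Saving the top bank then costs exactly $\tau^T$, while all other default costs total only $O(dT/\gamma)$. The hardness of \textsc{Independent Set} in bounded-degree graphs separates $\tau^T\le1/\lambda$ from $\tau^T=\Omega(1)$, with $d$ and $T$ polylogarithmic in $\lambda$. The full proof is in Appendix \ref{app:tight}.
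\end{proof}

For small $\lambda$, too, the ratio cannot be brought arbitrarily close to $1$.

\begin{theorem}
\label{thm:apx}
For all fixed $\beta\in[0,1)$ and $\lambda\ge1$ there is an $\eta>0$ such that approximating the minimum welfare loss within $1+\eta$ is NP-hard.
\end{theorem}

\begin{proof}[Proof sketch]
We reduce from \textsc{Vertex Cover} in cubic graphs. The amounts are chosen so that saving a vertex bank adds exactly $\frac12$ to the welfare loss, and covering an edge in any other way adds at least as much. The full proof is in Appendix \ref{app:apx}.
\end{proof}

Finally, Theorem \ref{thm:alg} depends on the budget being unlimited.

\begin{theorem}
\label{thm:welfarebudget}
Fix $\beta\in[0,1)$, $\lambda\ge1$ and an integer $c\ge1$. If the cost of the bailout is limited by a given budget, then approximating the minimum welfare loss within $2^{n^c}$ is NP-hard.
\end{theorem}

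\begin{proof}
Take the circuit network with $P=1$ and budget $k$, and let the hub owe its extra debt $\xi$ to an ordinary bank. Let $\Lambda'$ be the total liabilities of the circuit nodes, $z$ and $z'$. This number does not depend on $\xi$. If $\opt(F)\le k$, then Lemma \ref{lem:circuit} gives a welfare loss of at most $\lambda k+\Lambda'$. If $\opt(F)>k$, then the hub defaults under every bailout within the budget, and the loss is at least $\gamma\xi/2$ by Lemma \ref{lem:exposure}(a). We choose $\xi=3\cdot2^{n^c}(\lambda k+\Lambda')/\gamma$, which has polynomially many bits.
\end{proof}

\section{Conclusion}

With default costs, the choice of objective decides whether a bailout can be computed with any guarantee. Unless P${}={}$NP, a central bank on a budget cannot be sure of saving one bank, even when nearly all could be saved. A central bank that can spend freely and minimizes welfare loss can always come within a constant factor of the optimum, for fixed $\beta$ and $\lambda$.

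Our bounds for welfare loss differ by a factor of $O(\ln^3\lambda)$ for fixed $\beta$, and it would be good to close this gap. We also do not know whether the factor $1/(1-\beta)$ in Theorem \ref{thm:alg} is needed.

\appendix

\section{Proof of Theorem \ref{thm:tight}}
\label{app:tight}

We write $\alpha(G)$ for the independence number of a graph $G$.

\begin{theorem}[Trevisan \cite{Tre01}]
\label{thm:trevisan}
There is a constant $c$ such that the following holds for every sufficiently large $d$ and every $1\le Q\le d/2^{c\sqrt{\log d}}$. Given a graph $G$ with $\nu$ vertices and maximum degree at most $d$, and a number $\sigma\in(0,1]$, it is NP-hard to distinguish $\alpha(G)\ge\sigma\nu$ from $\alpha(G)<\sigma\nu/Q$.
\end{theorem}

Let $G$ have vertex set $[\nu]$, edge set $E$ and maximum degree at most $d$. Its smallest vertex cover has size $\tau\nu$, where $\tau=1-\alpha(G)/\nu$. For an integer $T\ge1$, put $\mu_j=\nu^{-j}$ and build the following exposure network.
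\begin{itemize}
\item There is a \emph{word bank} for each word $\omega\in[\nu]^j$ with $0\le j\le T$. The empty word is the \emph{root}, and the words of length $T$ are \emph{leaves}. Leaves have cushion $-\mu_T$, and other word banks have cushion $0$.
\item For each word $\omega$ of length $j<T$ and each $e\in E$, there is an \emph{edge bank} $(\omega,e)$ with cushion $3\mu_{j+1}$.
\item For these banks we set $m_{\omega i,(\omega,e)}=2\mu_{j+1}$ for both endpoints $i$ of $e$, and $m_{(\omega,e),\omega}=\mu_{j+1}$.
\item The root has extra debt $2\lambda/\gamma$, owed to an ordinary bank. The sink has no debts.
\end{itemize}
This network is acyclic and has no senior debts.

\begin{lemma}
\label{lem:tree}
In this network, $\lambda\tau^T\le\OPT\le\lambda\tau^T+10dT/\gamma$.
\end{lemma}

\begin{proof}
The \emph{subtree} of $\omega$ consists of the word banks that have $\omega$ as a prefix, together with their edge banks. For the lower bound, we claim that if a word bank $\omega$ of length $j$ is solvent, then its subtree receives at least $\tau^{T-j}\mu_j$ in bailout money. For leaves this is Lemma \ref{lem:exposure}(b).

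Let $j<T$ and proceed by induction. Let $A$ be the set of vertices $i$ for which $\omega i$ is solvent, and let $E'$ be the set of edges with no endpoint in $A$. Adding one endpoint of each edge in $E'$ turns $A$ into a vertex cover, so $|A|+|E'|\ge\tau\nu$.

We apply Lemma \ref{lem:exposure}(b) twice. If $e\in E'$ and $(\omega,e)$ is solvent, then this bank receives at least $4\mu_{j+1}-3\mu_{j+1}=\mu_{j+1}$. The bank $\omega$ itself receives at least $\mu_{j+1}$ for each of its edge banks that defaults. So $\omega$ and its edge banks receive at least $|E'|\mu_{j+1}$ in total. Adding the disjoint subtrees of the words $\omega i$ with $i\in A$, we get at least
\[
|E'|\,\mu_{j+1}+|A|\,\tau^{T-j-1}\mu_{j+1}\ge\tau\nu\cdot\tau^{T-j-1}\mu_{j+1}=\tau^{T-j}\mu_j.
\]
This proves the claim. Thus, if the root is solvent, then $WL\ge\lambda B\ge\lambda\tau^T$. If the root defaults, then its default cost is at least $\lambda\ge\lambda\tau^T$ by Lemma \ref{lem:exposure}(a).

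For the upper bound, let $C$ be a smallest vertex cover, and give $\mu_T$ to each leaf in $C^T$. This costs $\tau^T$. Let $S$ consist of all words over $C$, including the root, and of their edge banks. A word bank in $S$ has no debtor outside $S$, and an edge bank in $S$ has at most one. By Lemma \ref{lem:exposure}(c), all of $S$ is solvent.

It remains to bound the default costs. By Definition \ref{def:exposure}, every $v\in U$ other than the root satisfies
\[
\gamma L_v=\sum_wm_{v,w}+\frac2\gamma\sum_um_{u,v}+2c_v^-.
\]
The exposures at each of the $T$ levels sum to $\nu^j|E|\cdot5\mu_{j+1}\le5d/2$, and $\sum_vc_v^-=1$. By Lemma \ref{lem:exposure}(a),
\[
K\le\frac3\gamma\cdot\frac{5dT}{2}+2\le\frac{10dT}{\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tight}]
Let $Q=\lceil\ln\lambda\rceil$ and $d=\lceil(\ln\lambda)^{1.4}\rceil$. For large $\lambda$ we have $Q\ge2$, and Theorem \ref{thm:trevisan} applies. Let $(G,\sigma)$ be an instance. Every graph of maximum degree $d$ has $\alpha(G)\ge\nu/(d+1)$. So we may assume that $\sigma/Q>1/(d+1)$, since otherwise the second case cannot occur. Put $T=\lceil Q/\sigma\rceil\le d+1$. As $\lambda$ is fixed, the network has polynomial size.

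If $\alpha(G)\ge\sigma\nu$, then $\tau^T\le e^{-\sigma T}\le e^{-Q}\le1/\lambda$. Lemma \ref{lem:tree} gives
\[
\OPT\le1+10d(d+1)/\gamma=O\big((\ln\lambda)^{2.8}/\gamma\big).
\]
If $\alpha(G)<\sigma\nu/Q$, then $\tau>1-\sigma/Q\ge e^{-2\sigma/Q}$, because $\sigma/Q\le\frac12$. Since $\sigma T/Q\le\frac32$, we get $\tau^T\ge e^{-3}$ and $\OPT\ge e^{-3}\lambda$.

The ratio between the two bounds exceeds $\lambda/\ln^3\lambda$ once $\lambda$ is large enough in terms of $\beta$.
\end{proof}

\section{Proof of Theorem \ref{thm:apx}}
\label{app:apx}

There is a constant $\eta_0>0$ such that the minimum size of a vertex cover in a cubic graph is NP-hard to approximate within $1+\eta_0$ \cite{AK00}. Let $G$ be a cubic graph with $\nu$ vertices whose smallest vertex cover has size $k$. Note that $\nu/2\le k\le\nu$. Put $\kappa=\lambda-\frac12$ and $q=(1+\kappa)/3\ge\frac12$, and build the following network.
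\begin{itemize}
\item Each vertex $i$ is a bank with cash $\kappa/\gamma$. It owes $(\kappa/\gamma+1)/3$ to each of its three edges.
\item Each edge $e$ is a bank with cash $\lambda\nu/\gamma$. It owes $\lambda\nu/\gamma+2(\kappa/\gamma+1)/3-q$ to a debt-free sink.
\end{itemize}
A vertex bank is solvent exactly when $y_i\ge1$. Otherwise its default cost is at least $\kappa$, with equality if $y_i=0$, and each of its edge banks loses $q-\beta y_i/3$. An edge bank is solvent exactly when its losses are at most $q+y_e$.

We claim that $\OPT=\kappa\nu+k/2$. Giving $1$ to each vertex of a smallest cover keeps all edge banks solvent, and the welfare loss is $\lambda k+\kappa(\nu-k)=\kappa\nu+k/2$.

Conversely, take any bailout. If an edge bank defaults, then $WL\ge\lambda\nu\ge\kappa\nu+k/2$. Otherwise let $A$ be the set of solvent vertex banks, and let $E'$ be the set of edges with no endpoint in $A$. Each $e=\{i,j\}\in E'$ satisfies $y_e+(y_i+y_j)/3\ge q$. Every vertex lies in three edges, so the banks outside $A$ receive at least $q|E'|$ in total. Therefore
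\[
WL\ge\lambda|A|+\kappa(\nu-|A|)+\lambda q|E'|\ge\kappa\nu+\frac{|A|+|E'|}{2}\ge\kappa\nu+\frac k2 .
\]
This proves the claim. Since $\nu\le2k$, an estimate of $\OPT$ within $1+\eta$ gives an estimate of $k$ within $1+(4\kappa+1)\eta$. The theorem follows with $\eta=\eta_0/(4\kappa+1)$. \qed

\end{document}
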